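\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\one}{\mathbf{1}}

\title{Closeness Centrality and the Graphs\\ that Always Have a Weak Condorcet Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Voters live at the nodes of a finite, connected, unweighted graph and prefer closer nodes to farther ones.
A weak Condorcet winner is a node that loses no head-to-head vote.
We determine all graphs that have such a node no matter how many voters live at each node.
They are described by three conditions: one on triples of balls, and two on pairs of nodes at distance two or three.
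We prove that in every such graph the weak Condorcet winners are exactly the nodes with the highest Closeness centrality with respect to the voters.
In every other graph with $n$ nodes, we place $O(n)$ voters so that every node loses some vote.
Finally, we consider centrality measures that are additive over voters.
On any connected graph, such a measure can be Condorcet consistent for all placements of voters only if it ranks nodes as Closeness does after a rescaling of the Graham--Winkler factors of the graph.
\end{abstract}

\section{Introduction}

\emph{Closeness centrality} ranks the nodes of a network by their total distance to everybody else \citep{Bavelas:1950}.
The same quantity has a long history in location theory, where its minimizers are called \emph{medians} and represent the choice of a planner who wants to keep travel short.
Voting follows a different logic, since a voter supports the closer of two nodes regardless of how much closer it is.
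Still, on a path the planner and the voters agree.
This follows from the median voter theorem of \citet{Black:1948}, and it remains true on trees \citep{Hansen:Thisse:1981,Wendell:McKelvey:1981}.

\citet{Skibski:2021} brought this connection to centrality analysis.
He showed that Closeness agrees with the head-to-head vote on every pair of adjacent nodes.
He also showed that it is \emph{Condorcet consistent} on trees: a node that beats all other nodes is ranked first.
In general graphs such a node may not exist, and if it exists, Closeness may miss it.
He asked for necessary and sufficient conditions for a winner to exist, and for larger classes of graphs on which Closeness is Condorcet consistent.

In this paper, we answer the first question in the form in which the median voter theorem answers it for paths, that is, with a guarantee that does not depend on where the voters are.
We allow any number of voters at each node.
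We call a connected, unweighted graph a \emph{Condorcet graph} if for every such population some node is a \emph{weak Condorcet winner}, i.e., loses no head-to-head vote.

Our main result is a complete characterization of Condorcet graphs.
A graph belongs to this class if and only if any three pairwise intersecting balls have a common node and two domination conditions hold for nodes at distance two and three.
The result also ties the two questions together: \emph{in every Condorcet graph, and for every population, the weak Condorcet winners are exactly the nodes with the highest Closeness centrality.}
Thus, sums of distances emerge from the sole requirement that voting always has an outcome.

Condorcet graphs can be recognized in $O(n^4)$ time.
Every other graph admits an explicit paradox with $O(n)$ voters, and linearly many voters are sometimes needed.
In the original model with one voter per node, Condorcet graphs form the largest class closed under attaching leaves in which every graph has a weak Condorcet winner.
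Strongly connected directed graphs provide no new examples.

Next, we turn to arbitrary connected graphs and to measures that are additive over voters, whether they are defined by distances, walks or anything else.
We show that if such a measure is Condorcet consistent for all populations, then it ranks nodes as Closeness does after a rescaling of the factors in the decomposition of \citet{Graham:Winkler:1985}.
Almost all graphs have a single factor.
On those, either Closeness is Condorcet consistent for all populations or no additive measure is.

\section{Preliminaries}

Unless stated otherwise, a \emph{graph} $G=(V,E)$ is finite, connected, undirected and unweighted, and has $n \ge 2$ nodes.
We write $d(u,v)$ for the distance between $u$ and $v$, and $N(v)$ for the set of neighbors of $v$.

For an integer $r \ge 0$, the \emph{ball} with center $v$ and radius $r$ is $B(v,r)=\{w \in V : d(v,w) \le r\}$.
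We will often use the fact that $B(u,r)$ and $B(v,r')$ intersect if and only if $d(u,v) \le r+r'$.

A \emph{population} is a function $\pi : V \to \{0,1,2,\dots\}$ that is not identically zero.
Here, $\pi(w)$ is the number of voters at node $w$.
We write $\pi(X)=\sum_{w \in X}\pi(w)$, and $\one_w$ for the population with a single voter at $w$.
The \emph{uniform} population has one voter at every node.

\subsection{Centrality Measures}

A \emph{centrality measure} $F$ on a graph $G$ assigns a value $F_v(\pi)$ to every node $v$ for every population $\pi$.
The set of nodes with the highest value is denoted by $\Top_F(\pi)$.

\begin{definition}
\emph{Closeness centrality} is given by $C_v(\pi)=1/D_\pi(v)$, where
\[ D_\pi(v)=\sum_{w \in V}\pi(w)\,d(w,v) \]
and $1/0=+\infty$.
\end{definition}

For the uniform population this is the usual definition.
The set $\Top_C(\pi)$ consists of the nodes that minimize $D_\pi$.

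A measure $F$ on $G$ is \emph{additive} if $F_v(\pi)=\sum_{w}\pi(w)f(w,v)$ for some function $f : V \times V \to \mathbb{R}$.
This function may depend on the graph in an arbitrary way.
Degree, Harmonic and Decay centralities are of this form.
So are Katz centrality and unnormalized PageRank, with walks starting at the voters.
Closeness returns the same ranking as the additive measure with $f=-d$.
Random-Walk Closeness is obtained in the same way from hitting times.

\section{Condorcet in Populated Graphs}

Every node is a candidate.
The nodes that \emph{prefer} $u$ to $v$ form the set
\[ W(u,v)=\{w \in V : d(w,u)<d(w,v)\}. \]
The \emph{margin} of $u$ over $v$ is
\[ M_\pi(u,v)=\pi(W(u,v))-\pi(W(v,u))=\sum_{w \in V}\pi(w)\sgn\big(d(w,v)-d(w,u)\big). \]
We omit $\pi$ when it is clear from the context.
We write $u \succ v$, and say that $u$ \emph{beats} $v$, if $M(u,v)>0$.
We write $u \succeq v$ if $M(u,v) \ge 0$.
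Node $u$ is a \emph{Condorcet winner} if $u \succ v$ for every $v \neq u$, and a \emph{weak Condorcet winner} if $u \succeq v$ for every $v$.
A Condorcet winner, if there is one, is the only weak Condorcet winner.

\begin{definition} (Condorcet Graph)
A graph is a \emph{Condorcet graph} if every population has a weak Condorcet winner.
\end{definition}

We will use two axioms of \citet{Skibski:2021}, stated for all populations.
A measure $F$ is \emph{Condorcet consistent} on $G$ if $\Top_F(\pi)=\{u\}$ whenever $u$ is a Condorcet winner for $\pi$.
It satisfies \emph{Condorcet Comparison} on $G$ if $u \succeq v \Leftrightarrow F_u(\pi) \ge F_v(\pi)$ for all adjacent nodes $u,v$ and every $\pi$.
As he observed, Closeness satisfies the latter axiom.
Indeed, the distances from a voter to two adjacent nodes differ by at most one, so
\begin{equation}\label{eq:cc}
M(u,v)=D(v)-D(u) \quad \text{for every } \{u,v\} \in E.
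\end{equation}

Graph elections were studied by \citet{Telek:2016} and \citet{Skibski:2021}, and much earlier in location theory.
\citet{Bandelt:Barthelemy:1984} extended the agreement between voting and medians from trees to cube-free median graphs.
The work closest to ours is that of \citet{Bandelt:1985}, who posed the question of existence for all populations and answered it in the classical network model.
In that model, interior points of edges are candidates too, a challenger needs an absolute majority, and already a triangle has no solution.
We claim no novelty for bipartite graphs, where our conditions reduce to ones known from this line of work and from the theory of absolute retracts \citep{Bandelt:etal:1987}.
The new difficulty comes from odd cycles, which make some voters indifferent between adjacent nodes.

Weak Condorcet winners also appear in the Voronoi game of two firms.
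Each firm picks a node, each voter buys from the closer firm, and ties are split evenly.
The game is symmetric and constant-sum, so its pure equilibria are the pairs of weak Condorcet winners.
\citet{Saban:StierMoses:2012} and \citet{Gur:etal:2018} proved that winners, if they exist, are medians in several classes, including cactus, median and Helly graphs.
They also proved that winners always exist in strongly chordal graphs.
For three voters, \citet{Goel:Lee:2016} showed that a winner with a strict majority in every vote is guaranteed exactly in median graphs.
We are not aware of an earlier characterization of Condorcet graphs among all graphs.

\section{Closeness in Condorcet Graphs}

We begin with the three conditions.
The first one defines the \emph{pseudo-modular} graphs of \citet{Bandelt:Mulder:1986}.

\begin{definition} (Triple Intersection)
Any three pairwise intersecting balls have a common node.
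\end{definition}

For the other two, think of $v$ as an incumbent and of $y$ as a challenger, and let
\[ P(v,y)=N(y) \cap B(v,2). \]

\begin{definition} (Single Domination)
If $d(v,y)=3$, then some neighbor of $v$ is adjacent to all nodes of $P(v,y)$.
\end{definition}

\begin{definition} (Pair Domination)
If $d(v,y)=2$, then $P(v,y) \subseteq N(v)$, or there are nodes $s,s' \in N(v) \cap N(y)$, possibly equal, such that every node of $P(v,y) \setminus \{s,s'\}$ is adjacent to both $s$ and $s'$.
\end{definition}

The conditions are independent.
The cycle with eight nodes violates only Triple Intersection, the three-dimensional cube only Single Domination, and the prism from Figure~\ref{fig:prism} only Pair Domination.

\begin{theorem}\label{theorem:main}
For every graph $G$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $G$ is a Condorcet graph;
\item[(b)] for every population $\pi$, the set of weak Condorcet winners equals $\Top_C(\pi)$;
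\item[(c)] $G$ satisfies Triple Intersection, Single Domination and Pair Domination.
\end{enumerate}
In particular, Closeness centrality is Condorcet consistent on every Condorcet graph.
\end{theorem}

The implication from (a) to (b) is not a general fact about metric preferences.
Take a triangle $\{x,y,z\}$ with edge lengths $d(x,y)=2$, $d(y,z)=3$ and $d(x,z)=4$.
The preferences are single-peaked along $(x,y,z)$, so a weak Condorcet winner always exists.
However, with $4$, $1$ and $4$ voters at $x$, $y$ and $z$, the Condorcet winner is $y$, while $D(x)=18<20=D(y)$.

We prove the theorem in two parts.
First, we turn every violation of (c) into a population in which every node is beaten.
Then, assuming (c), we bound every margin by a difference of total distances.

\subsection{Constructing paradoxes}

Our first population tests the following property.
It says that the supporters of any challenger can agree on a single step away from the incumbent.

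\begin{definition} (Common Step)
For every two different nodes $v,y$ there is a neighbor $u$ of $v$ such that $W(y,v) \subseteq W(u,v)$.
\end{definition}

If $v$ and $y$ are adjacent, then $u=y$ always works.

\begin{lemma}\label{lemma:step}
Every Condorcet graph satisfies Common Step.
\end{lemma}
\begin{proof}
Fix $v \neq y$ and let $X=W(y,v)$.
Note that $y \in X$ and $v \notin X$.
Place two voters at every node of $X$ and $2|X|-1$ voters at $v$.
Let $z$ be a weak Condorcet winner.
Since $y \succ v$, we have $k=d(v,z) \ge 1$.

If $d(v,q)<k$, then all nodes of $X$ prefer $z$ to $q$.
Otherwise, $z$ would get at most $2|X|-2$ votes against $q$, while $q$ would get the $2|X|-1$ votes from $v$.

Fix $w \in X$ and a shortest path from $v$ to $w$.
Let $q$ be the node of this path at distance $\min\{k-1,d(v,w)\}$ from $v$.
By the above observation, $d(w,z)<d(w,q)$.
In particular, $q \neq w$, so $d(v,q)=k-1$ and
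\[ d(w,z) \le d(w,q)-1=d(w,v)-k. \]
Now, let $u$ be a neighbor of $v$ on a shortest path from $v$ to $z$.
For every $w \in X$ we get $d(w,u) \le d(w,z)+k-1<d(w,v)$.
\end{proof}

\begin{lemma}\label{lemma:step_implies}
Common Step implies Single Domination and Triple Intersection.
\end{lemma}
\begin{proof}
If $d(v,y)=3$, then every node of $P(v,y)$ is at distance one from $y$ and two from $v$.
Hence, $P(v,y) \subseteq W(y,v)$, and the neighbor of $v$ given by Common Step is adjacent to all these nodes.
This is Single Domination.

Now, let $B_i=B(x_i,r_i)$, $i \in \{1,2,3\}$, be pairwise intersecting balls.
We use induction on $r_1+r_2+r_3$.
If some center lies in all three balls, we are done.
This covers the case of a zero radius.
Hence, assume that all radii are positive and every center lies outside at least one ball.
It is enough to find an index $i$ and a neighbor $u$ of $x_i$ such that $B(u,r_i-1)$ intersects the other two balls, because $B(u,r_i-1) \subseteq B_i$.
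There are two cases.
\begin{itemize}
\item Some center, say $x_3$, lies outside both other balls.
Take $y \in B_1 \cap B_2$.
Then $x_1,x_2 \in W(y,x_3)$.
Common Step gives a neighbor $u$ of $x_3$ such that $d(x_j,u) \le d(x_j,x_3)-1 \le r_j+r_3-1$ for $j \in \{1,2\}$.
\item Every center lies in exactly one of the other two balls.
If all radii were equal to one, the relation $x_i \in B_j$ would be symmetric and would split the three indices into pairs, which is impossible.
So we can assume that $r_3 \ge 2$, $x_3 \notin B_1$ and $x_3 \in B_2$.
Let $u$ be a neighbor of $x_3$ on a shortest path to $x_1$.
Then $d(x_1,u) \le r_1+r_3-1$ and $d(x_2,u) \le r_2+1 \le r_2+r_3-1$. \qedhere
\end{itemize}
\end{proof}

Common Step says nothing about the voters who are indifferent between $v$ and $y$.
These voters may oppose the step, and our second population exploits this.

\begin{lemma}\label{lemma:pair}
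Every Condorcet graph satisfies Pair Domination.
\end{lemma}
\begin{proof}
Assume that nodes $v,y$ at distance two violate Pair Domination.
Let $S=N(v) \cap N(y)$ and $Z=P(v,y) \setminus S$.
Both sets are nonempty, and the nodes of $Z$ are at distance one from $y$ and two from $v$.
Let $Q$ be the complement of the subgraph induced by $S$, which need not be connected.
For $s \in S$, let $N_Q(s)$ be the set of neighbors of $s$ in $Q$ and let $\nu(s)=|Z \setminus N(s)|$.

We claim that there is a function $\mu : S \to \{0,1,2,3\}$ such that
\begin{equation}\label{eq:phi}
\varphi(s):=2\nu(s)+\mu(N_Q(s))-\mu(s) \ge 1 \quad \text{for every } s \in S.
\end{equation}
We define $\mu$ on each connected component of $Q$ separately.
Note that the nodes of a component are adjacent in $G$ to all nodes of $S$ outside it.
Since Pair Domination fails, every component with at most two nodes contains a node $s$ with $\nu(s) \ge 1$.
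\begin{itemize}
\item For a component $\{s\}$, let $\mu(s)=0$. Then $\varphi(s) \ge 2$.
\item For a component $\{s,s'\}$ with $\nu(s) \ge 1$, let $\mu(s)=1$ and $\mu(s')=0$. Then $\varphi(s) \ge 2-1$ and $\varphi(s') \ge 1$.
\item In a larger component, let $\mu(s)=2$ if $s$ has degree one in $Q$, and $\mu(s)=3$ otherwise.
In the first case, the neighbor of $s$ has degree at least two, so $\varphi(s) \ge 3-2$.
In the second case, $\varphi(s) \ge 2+2-3$.
\end{itemize}
This proves the claim.
Now, fix any $s_0 \in S$ and increase $\mu(s_0)$ by $\varphi(s_0)-1$.
After this change $\varphi(s_0)=1$, and \eqref{eq:phi} still holds because no other value of $\varphi$ decreases.

Place $2\mu(s)$ voters at every $s \in S$ and four voters at every node of $Z$.
Let $K=\pi(S \cup Z)+1$.
Place $K$ voters at $y$ and $K+4|Z|-1$ voters at $v$.
We will show that every node is beaten.

\emph{Node $v$.}
The voters in $S$ are indifferent between $v$ and $y$, and those in $Z$ prefer $y$.
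Hence, $M(y,v)=1$.

\emph{Nodes of $S$.}
Fix $s \in S$.
All nodes of $S \cup Z$ are adjacent to $y$, so they are within distance two of $s$.
Summing the contributions of $v$, $y$, $Z$ and $S$, we get
\begin{align*}
D(s)-D(v) &= (K+4|Z|-1)-K-4(|Z|-\nu(s))+2\big(\mu(N_Q(s))-\mu(s)\big)\\
&= 2\varphi(s)-1>0.
\end{align*}
By Equation~\eqref{eq:cc}, $v \succ s$.

\emph{Node $y$.}
We have $D(y)-D(v)=2(4|Z|-1)-4|Z| \ge 2$ and $D(s_0)-D(v)=1$.
By Equation~\eqref{eq:cc}, $s_0 \succ y$.

\emph{Other nodes.}
If $x \notin S \cup \{v,y\}$, then $d(v,x)$ and $d(y,x)$ are both positive and one of them is at least two.
So neither $v$ nor $y$ prefers $x$ to $s_0$, and one of them prefers $s_0$ to $x$.
Hence, $M(s_0,x) \ge K-\pi(S \cup Z)>0$.
\end{proof}

Figure~\ref{fig:prism} presents this construction for the prism.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,y=0.9cm]
\tikzset{nd/.style={circle,draw,minimum size=0.55cm,inner sep=0}}
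\node[nd,label=left:{\small $10$}] (v) at (0,1) {$v$};
\node[nd,label=left:{\small $2$}] (s) at (0,-1) {$s$};
\node[nd] (t) at (1,0) {};
\node[nd,label=above left:{\small $4$}] (z) at (3,0) {$z$};
\node[nd] (sp) at (4,1) {$s'$};
\node[nd,label=right:{\small $7$}] (y) at (4,-1) {$y$};
\draw[thick] (v)--(s) (s)--(t) (t)--(v) (sp)--(y) (y)--(z) (z)--(sp)
(v)--(sp) (s)--(y) (t)--(z);
\end{tikzpicture}
\caption{The population from Lemma~\ref{lemma:pair}, with $S=\{s,s'\}$ and $Z=\{z\}$.
We have $D(v)=24$, $D(s)=D(s')=25$ and $D(y)=26$, so $v \succ s \succ y$.
Yet $y$ beats $v$ by $11$ votes to $10$.}
\label{fig:prism}
\end{figure}

\subsection{Bringing the challenger closer}

Let us now show that under condition (c) a distant challenger can be replaced by a closer one.
We first extend Single Domination to all larger distances.
For bipartite graphs, the resulting property is the interval condition of \citet{Bandelt:etal:1987}.

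\begin{lemma}\label{lemma:interval}
Assume Triple Intersection and Single Domination.
Let $d(v,y)=k \ge 3$ and $A=B(y,1) \cap B(v,k-1)$.
Then some node at distance $k-2$ from $v$ is adjacent to all nodes of $A$.
\end{lemma}
\begin{proof}
The set $A$ consists of the neighbors of $y$ at distance exactly $k-1$ from $v$.
Among the nodes at distance $k-2$ from $v$, choose $b$ with the largest set $A'=N(b) \cap A$.
This set is nonempty.
Assume that there is $a \in A \setminus A'$, and take any $a' \in A'$.

The balls $B(a,1)$, $B(a',1)$ and $B(v,k-2)$ pairwise intersect, as the first two contain $y$.
Their common node $b'$ is at distance $k-2$ from $v$ and is adjacent to $a$ and $a'$.
Next, the balls $B(b,1)$, $B(b',1)$ and $B(v,k-3)$ pairwise intersect, as the first two contain $a'$.
Their common node $c$ is at distance $k-3$ from $v$ and is adjacent to $b$ and $b'$.

It follows that $d(c,y)=3$ and $A' \cup \{a\} \subseteq P(c,y)$.
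By Single Domination, some neighbor of $c$ is adjacent to all nodes of $A' \cup \{a\}$.
This neighbor is at distance $k-2$ from $v$, which contradicts the choice of $b$.
\end{proof}

\begin{lemma}\label{lemma:far}
Assume Triple Intersection and Single Domination.
If $d(v,y)=k \ge 3$, then there is a node $y'$ with $d(v,y')=k-2$ such that $M(v,y) \ge M(v,y')$ for every population.
\end{lemma}
\begin{proof}
Let $A$ be as in Lemma~\ref{lemma:interval} and let $y'$ be the node given by that lemma.
Fix a node $w$, and let $r=d(w,y)$ and $\delta=d(w,v)-r$.
It is enough to show that $d(w,y')<d(w,v)$ or $d(w,y') \le r$.
In both cases, a voter at $w$ contributes to $M(v,y')$ at most as much as to $M(v,y)$.
\begin{itemize}
\item If $\delta \ge 3$, then $d(w,y') \le r+2<d(w,v)$.
\item If $\delta=2$, then $d(w,v) \le r+(k-1)$, so the balls $B(w,r)$, $B(y,1)$ and $B(v,k-1)$ pairwise intersect.
Their common node belongs to $A$, so it is adjacent to $y'$.
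Hence, $d(w,y') \le r+1<d(w,v)$.
\item If $\delta \le 1$, then $w \neq y$ and $d(w,v) \le (r-1)+(k-1)$.
The same argument with the ball $B(w,r-1)$ gives $d(w,y') \le r$. \qedhere
\end{itemize}
\end{proof}

For a challenger at distance two, one replacement may not be enough, and we average over two common neighbors.
This device comes from the study of graphs with connected medians \citep{Bandelt:Chepoi:2002,Beneteau:etal:2022}.
There it is used to compare total distances with each other, whereas we use it to bound a margin.

\begin{lemma}\label{lemma:two}
Assume Triple Intersection and Pair Domination, and let $d(v,y)=2$.
If $P(v,y) \subseteq N(v)$, then for every population
\[ 2M(v,y) \ge D(y)-D(v). \]
Otherwise, for the nodes $s,s'$ from Pair Domination and every population
\[ 2M(v,y) \ge D(s)+D(s')-2D(v). \]
\end{lemma}
\begin{proof}
Let $S=N(v) \cap N(y)$ and $Z=P(v,y) \setminus S$.
Both inequalities are linear in the population, so it is enough to consider a single voter at a node $w$.
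Let $r=d(w,y)$ and $\delta=d(w,v)-r \in \{-2,\dots,2\}$.
The left-hand side equals $-2\sgn\delta$.

First, observe that if $\delta=1$, then $d(w,z) \le r-1$ for some $z \in Z$.
Indeed, in this case $w \neq y$, and the balls $B(w,r-1)$, $B(y,1)$ and $B(v,2)$ pairwise intersect.
By the triangle inequality, their common node $z$ satisfies $d(z,y) \ge 1$ and $d(z,v) \ge 2$, so $z \in Z$.

If $P(v,y) \subseteq N(v)$, then $Z$ is empty and so $\delta \neq 1$.
For the remaining values of $\delta$ we have $-2\sgn\delta \ge -\delta$, which is the first inequality.

Otherwise, let $e=d(w,s)+d(w,s')-2d(w,v)$.
We need to show that $e \le -2\sgn\delta$.
\begin{itemize}
\item If $\delta<0$, then $e \le 2$, because $s$ and $s'$ are adjacent to $v$.
\item If $\delta=0$, then $w \neq y$, and the balls $B(w,r-1)$, $B(y,1)$ and $B(v,1)$ pairwise intersect.
Their common node $t$ belongs to $S$.
Either $t \in \{s,s'\}$ or $t$ is adjacent to both $s$ and $s'$.
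In both cases $d(t,s)+d(t,s') \le 2$, so $e \le 2(r-1)+2-2r=0$.
\item If $\delta=1$, then the node $z$ found above is adjacent to $s$ and $s'$.
Hence, $e \le 2r-2(r+1)=-2$.
\item If $\delta=2$, then $e \le 2(r+1)-2(r+2)=-2$, because $s$ and $s'$ are adjacent to $y$. \qedhere
\end{itemize}
\end{proof}

The theorem follows by putting these lemmas together.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Statement (b) implies (a), as $\Top_C(\pi)$ is never empty.
Statement (a) implies (c) by Lemmas~\ref{lemma:step}, \ref{lemma:step_implies} and~\ref{lemma:pair}.
It remains to derive (b) from (c).

Let $v \in \Top_C(\pi)$.
We show that $M(v,y) \ge 0$ for every $y \neq v$ by induction on $d(v,y)$.
For distance one this follows from Equation~\eqref{eq:cc}, for distance two from Lemma~\ref{lemma:two}, and for larger distances from Lemma~\ref{lemma:far}.
Hence, for every population, all nodes with the highest Closeness are weak Condorcet winners.

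Conversely, let $v$ be a weak Condorcet winner for $\pi$.
For the population $\pi'=n\pi+\one_v$ it is a Condorcet winner, and thus the only weak one.
By the previous paragraph, $\Top_C(\pi')=\{v\}$.
So for every node $x$ we have
\[ n\big(D_\pi(x)-D_\pi(v)\big)+d(v,x) \ge 0. \]
Since $d(v,x)<n$ and $D_\pi$ takes integer values, $D_\pi(x) \ge D_\pi(v)$.
Therefore, $v \in \Top_C(\pi)$.
\end{proof}

\subsection{Examples and consequences}

The cycle of implications above passes through Common Step and Pair Domination.
Hence, these two properties together also characterize Condorcet graphs.
Let us apply the two characterizations to several classes.

\begin{itemize}
\item In a \emph{Helly graph}, every family of pairwise intersecting balls has a common node.
Applying this to the balls of radius one around the nodes of $P(v,y) \cup \{v\}$ gives Single Domination.
For $d(v,y)=2$, adding the ball $B(y,1)$ gives Pair Domination with $s=s'$.
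Thus, all Helly graphs are Condorcet graphs.
They include trees and strongly chordal graphs.

\item A bipartite graph always satisfies Pair Domination, since $P(v,y) \subseteq N(v)$ when $d(v,y)=2$.
So it is a Condorcet graph if and only if it satisfies Common Step.
For example, in a rectangular grid one can step from $v$ towards $y$ along a coordinate in which they differ most.

\item In a graph of diameter two, Pair Domination alone is enough.
Indeed, for $d(v,y)=2$ we have $W(y,v)=\{y\} \cup (P(v,y) \setminus N(v))$.
So Common Step holds with $u=s$, or with any common neighbor if $P(v,y) \subseteq N(v)$.
This covers complete multipartite graphs.
It also covers the graph obtained from an arbitrary graph $G_0$ by adding two non-adjacent nodes joined to all nodes of $G_0$.
If $G_0$ has an edge and no node adjacent to all others, the result is neither bipartite nor Helly.
\end{itemize}

The definition of a Condorcet graph involves infinitely many populations.
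The next result shows that it can be tested efficiently, although no bounded number of voters is enough to reveal a paradox.

\begin{proposition}
There is an $O(n^4)$-time algorithm that either confirms that a graph is a Condorcet graph or returns a population of $O(n)$ voters with no weak Condorcet winner.
For every even $n \ge 6$, there is a graph with $n$ nodes that is not a Condorcet graph, but in which every population of at most $n/2-2$ voters has a weak Condorcet winner.
\end{proposition}
\begin{proof}
Compute all distances and consider every pair $v,y$.
Common Step can be tested for this pair in $O(n^2)$ time.
In the notation of Lemma~\ref{lemma:pair}, Pair Domination holds for a pair at distance two if and only if $Z$ is empty or $Q$ has a component with at most two nodes on which $\nu$ vanishes.
This can also be tested in $O(n^2)$ time.
If a test fails, return the population from the proof of Lemma~\ref{lemma:step} or Lemma~\ref{lemma:pair}, respectively.
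The first has fewer than $4n$ voters.
In the second, $\mu(S) \le 6|S|+2|Z|$, so it has $O(n)$ voters.

For the lower bound, let $m=n/2$ and take nodes $a_1,\dots,a_m,b_1,\dots,b_m$, with $a_i$ adjacent to $b_j$ whenever $i \neq j$.
The pair $a_1,b_1$ violates Single Domination.
If there are at most $m-2$ voters, then for some $j \neq l$ the nodes $a_j,b_j,a_l,b_l$ have no voters.
Let $G'$ be the subgraph induced by the occupied nodes together with $a_j$ and $b_l$.
In $G'$, each of these two nodes is adjacent to the whole opposite side, so distances in $G'$ are the same as in the original graph.

The graph $G'$ is bipartite and satisfies Common Step: for non-adjacent $v,y$, take $u=b_l$ if $v$ is one of the nodes $a_i$, and $u=a_j$ otherwise.
Hence, $G'$ has a weak Condorcet winner.
No voter prefers a node $a_i$ outside $G'$ to $a_j$, or a node $b_i$ outside $G'$ to $b_l$.
So this winner is not beaten in the whole graph either.
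\end{proof}

Let us return to the model of \citet{Skibski:2021}, in which every node has one vote.

\begin{proposition}\label{proposition:leaves}
Condorcet graphs form the largest class of graphs that is closed under attaching leaves and in which every graph has a weak Condorcet winner for the uniform population.
\end{proposition}
\begin{proof}
Attach a leaf $\ell$ to a node $x$ of a Condorcet graph $G$ and take any population.
If at least half of the voters are at $\ell$, then $\ell$ is a weak Condorcet winner.
Assume otherwise.
Moving the voters from $\ell$ to $x$ does not change the margins between the nodes of $G$.
So some node $v$ of $G$ is not beaten by any node of $G$.
If $v=x$, then $v \succ \ell$.
If $v \neq x$, then $M(v,\ell) \ge M(v,x) \ge 0$, because the voters at $\ell$ prefer both $\ell$ and $x$ to $v$, and all other voters are farther from $\ell$ than from $x$.
Hence, the new graph is a Condorcet graph.

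Conversely, let $\pi$ be a population on $G$ with no weak Condorcet winner.
Attach $(n+1)\pi(w)$ leaves to every node $w$ and consider the uniform population on the resulting graph.
The margin between two old nodes $u,v$ differs from $(n+1)M_\pi(u,v)$ by at most $n$, so every old node is still beaten.
Every new leaf is beaten by its neighbor.
Thus, $G$ belongs to no class with the two stated properties.
\end{proof}

We end this section with directed graphs, where a voter at $w$ ranks every node $v$ by the length $d(w,v)$ of a shortest directed path.
If every arc comes with its reverse, then we are in the undirected case.
Otherwise, nine voters are enough for a paradox.

\begin{proposition}
If a strongly connected directed graph has an arc $(u,v)$, but not the arc $(v,u)$, then some population has no weak Condorcet winner.
\end{proposition}
\begin{proof}
Let $z$ be the last node before $u$ on a shortest path from $v$ to $u$.
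Then $z \notin \{u,v\}$.
Place $4$, $3$ and $2$ voters at $u$, $v$ and $z$, respectively.
Both $v$ and $z$ prefer $z$ to $u$, so $z \succ u$.
Since $d(z,u)=1$, node $z$ does not prefer $v$ to $u$, so $u \succ v$.
Since $d(u,v)=1$, node $u$ does not prefer any $x \notin \{u,v\}$ to $v$, so $v \succ x$.
\end{proof}

\section{Closeness in General Graphs}

Outside Condorcet graphs, Closeness may fail to rank a Condorcet winner first.
It is natural to ask whether a different measure can do better on a given graph.
\citet{Skibski:2021} showed that among regular distance-based measures, defined on all graphs, Condorcet Comparison forces the ranking of Closeness.
We prove a counterpart for a single graph in which the measure need not be distance-based, but has to be additive.
The idea of combining a Condorcet condition on adjacent alternatives with additivity over electorates comes from the characterization of Kemeny's rule by \citet{Young:Levenglick:1978}.

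For additive measures, Condorcet Comparison does not have to be postulated separately.

\begin{lemma}\label{lemma:consistent}
If an additive measure is Condorcet consistent on a graph, then it satisfies Condorcet Comparison on this graph.
\end{lemma}
\begin{proof}
Fix an edge $\{u,v\}$.
Let $h(\pi)=F_u(\pi)-F_v(\pi)$, which is linear in $\pi$, and let $\rho=\one_u+\one_v$.
Assume that $M_\pi(u,v)>0$ and take an integer $K>\pi(V)$.
For the population $\pi+K\rho$, node $u$ still beats $v$.
It also beats every other node $x$, because $u$ prefers $u$ to $x$, while $v$ does not prefer $x$ to $u$.
Condorcet consistency gives
\[ h(\pi)+Kh(\rho)>0. \]
Taking $\pi=\one_u$ and letting $K$ grow, we get $h(\rho) \ge 0$.
Exchanging $u$ and $v$, we get $h(\rho) \le 0$.
Hence, $M_\pi(u,v)>0$ implies $h(\pi)>0$.
Symmetrically, $M_\pi(u,v)<0$ implies $h(\pi)<0$.
Finally, if $M_\pi(u,v)=0$, then $h(L\pi+\one_u)>0>h(L\pi+\one_v)$ for every positive integer $L$, so $h(\pi)=0$.
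\end{proof}

To describe the measures that satisfy Condorcet Comparison, we need the decomposition of \citet{Graham:Winkler:1985}.
Two edges $\{u,v\}$ and $\{x,y\}$ are \emph{related} if
\[ d(u,x)+d(v,y) \neq d(u,y)+d(v,x). \]
Let $E_1,\dots,E_k$ be the classes of the transitive closure of this relation.
The nodes of the \emph{factor} $G_i$ are the connected components of $(V,E \setminus E_i)$, and two of them are adjacent if they are joined by an edge from $E_i$.
Let $d_i(u,v)$ be the distance in $G_i$ between the components that contain $u$ and $v$.
Graham and Winkler proved that
\begin{equation}\label{eq:gw}
d(u,v)=\sum_{i=1}^k d_i(u,v) \quad \text{for all } u,v \in V.
\end{equation}
The graph is \emph{irreducible} if $k=1$.
Two edges of a triangle are always related.
Hence, a graph is irreducible whenever the neighbors of each node induce a connected subgraph, which holds for almost all graphs.

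\begin{theorem}\label{theorem:additive}
An additive measure on a graph $G$ satisfies Condorcet Comparison if and only if it is given by a function of the form
\begin{equation}\label{eq:form}
f(w,v)=c(w)-\sum_{i=1}^k \lambda_i\, d_i(w,v)
\end{equation}
for some $c : V \to \mathbb{R}$ and $\lambda_1,\dots,\lambda_k>0$.
In particular, every additive measure that is Condorcet consistent on $G$ has this form.
If $G$ is irreducible, such a measure returns the same ranking as Closeness centrality for every population.
\end{theorem}
\begin{proof}
Let $\{u,v\} \in E_i$.
For $j \neq i$, nodes $u$ and $v$ lie in the same component of $(V,E \setminus E_j)$, so $d_j(w,u)=d_j(w,v)$ for every $w$.
By Equation~\eqref{eq:gw}, every function of the form~\eqref{eq:form} satisfies
\begin{equation}\label{eq:increment}
f(w,u)-f(w,v)=\lambda_{uv}\big(d(w,v)-d(w,u)\big) \quad \text{for every } w \in V,
\end{equation}
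with $\lambda_{uv}=\lambda_i$.
Hence, $F_u(\pi)-F_v(\pi)=\lambda_i M_\pi(u,v)$, which gives Condorcet Comparison.

Conversely, assume Condorcet Comparison and fix an edge $\{u,v\}$.
Let $h(w)=f(w,u)-f(w,v)$ and $\lambda_{uv}=h(u)$.
The population $\one_u$ shows that $\lambda_{uv}>0$.
If $w$ is indifferent between $u$ and $v$, then these nodes tie for $\one_w$, so $h(w)=0$.
If $w$ prefers $v$, then they tie for $\one_w+\one_u$, so $h(w)=-\lambda_{uv}$.
This applies in particular to $w=v$.
If $w$ prefers $u$, then they tie for $\one_w+\one_v$, so $h(w)=\lambda_{uv}$.
Thus, Equation~\eqref{eq:increment} holds for every edge, with $\lambda_{uv}=\lambda_{vu}>0$.

Let $g(w,v)=f(w,w)-f(w,v)$.
By Equation~\eqref{eq:increment}, $g(w,v)$ is the sum of the values $\lambda$ along any shortest path from $w$ to $v$.
In particular, $g$ is symmetric.
For two edges $\{u,v\}$ and $\{x,y\}$, let
\[ \Delta=d(x,v)-d(x,u)-d(y,v)+d(y,u). \]
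Applying Equation~\eqref{eq:increment} to each of the two edges and using the symmetry of $g$, we get
\[ \lambda_{uv}\Delta=g(x,v)-g(x,u)-g(y,v)+g(y,u)=\lambda_{xy}\Delta. \]
The edges are related exactly when $\Delta \neq 0$.
So $\lambda$ has a constant value $\lambda_i$ on each class $E_i$.

By the first paragraph, the functions $g(w,\cdot)$ and $\sum_i \lambda_i d_i(w,\cdot)$ change by the same amount along every edge.
Both vanish at $w$, so they are equal.
This gives~\eqref{eq:form} with $c(w)=f(w,w)$.
The last two statements follow from Lemma~\ref{lemma:consistent} and from the fact that $d_1=d$ when $k=1$.
\end{proof}

Irreducible graphs are the only ones on which Condorcet Comparison determines the ranking of an additive measure.
If $k \ge 2$, then some edges $\{x,y\}$ and $\{y,z\}$ belong to different classes.
For a single voter at $y$, Closeness ties $x$ and $z$, while a measure that gives these classes different values of $\lambda$ does not.

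\section{Conclusions}

We characterized the finite, connected, unweighted graphs in which every population has a weak Condorcet winner.
In all of them, the winners are exactly the nodes with the highest Closeness centrality.
On an arbitrary connected graph, the only additive measures that can be Condorcet consistent for all populations are versions of Closeness with rescaled factors.

Several questions remain open.
Our conditions concern all populations, or equivalently all ways of attaching leaves.
They do not determine which individual graphs have a winner for the uniform population.
Also, Closeness is Condorcet consistent on some graphs that are not Condorcet graphs, such as long cycles \citep{Saban:StierMoses:2012}, and we do not have a structural description of this larger class.
We do not know whether there is a graph with several factors on which a rescaled version of Closeness is Condorcet consistent, while Closeness itself is not.
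Finally, the triangle that follows Theorem~\ref{theorem:main} shows that guaranteed existence no longer forces Closeness when edges have arbitrary lengths.
It would be interesting to know for which lengths it still does.

\end{document}
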